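# A one-separation proof of the uniform error bound for convex inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** He (J. Glob. Optim. 39, 419–426, 2007) proved that a convex inclusion $Ax-b\in K\subset\mathbb R^m$ has a global error bound, with one explicit constant for all feasible $b$, under a constraint qualification on the barrier cone of $K$. We prove this theorem, with the same hypothesis and constant, from the compactness of a sphere and one separation of a point from a convex set in finite dimensions. Under the same hypothesis we also find the least constant that serves all feasible $b$. It equals He's constant when $\mathbb R^m$ has the Euclidean norm, and can be smaller for other norms.

**Keywords** Error bound · Convex inclusion · Separation theorem · Convex multifunction

## 1 Introduction

An error bound estimates the distance to the solution set of a system by a multiple of the residual. The system considered here is

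$$Ax-b\in K, \tag{1}$$

where $X$ is a real normed space, $A:X\to\mathbb R^m$ is linear and continuous, and $K\subset\mathbb R^m$ is nonempty and convex. Its solution set $S_b:=A^{-1}(K+b)$ is nonempty exactly when $b\in A(X)-K$. We seek a constant $\tau\ge0$ such that

$$\operatorname{dist}(x,S_b)\le\tau\operatorname{dist}(Ax-b,K)\qquad\text{for all }x\in X,\ b\in A(X)-K. \tag{2}$$

The polyhedral case goes back to Hoffman [5], and to Ioffe [6] in Banach spaces. For closed convex $K$, Burke and Tseng [2, Theorem 9] obtained a uniform bound on the relative interior of $A(X)-K$, assuming that $A(X)$ and the recession cone of $K$ sum to $\mathbb R^m$. He [4, Theorem 3.2] proved (2) under the weaker condition (3) below. That proof computes the support function of the solution set by conjugate duality and a closed-image theorem of Gwinner [3]. It then applies minimum norm duality twice, splits an unbounded dual set along its recession cone, and translates $K$. We know of no other published proof of the full statement.

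Our proof (Theorem 3.1) needs none of these steps. If $t<\operatorname{dist}(x,S_b)$, then the origin lies outside the convex set $Ax-b-K+tA(\mathbb B)$, where $\mathbb B$ is the unit ball of $X$. We separate the origin from this set within a suitable subspace, and the resulting inequality is already the error bound. Weak separation suffices, so no set has to be proved closed. Even the closedness of $K$, assumed in [4], is not used.

The underlying device is classical. Separating a point from the image of a ball is the usual way to turn a lower bound on an adjoint into a solvability estimate; see [11, Theorem 4.13] for linear operators, and Robinson [9] and Borwein [1] for the related theory of normed convex processes. Zhang [12] obtained conic error bounds from a Slater condition on recession directions. For polyhedral systems, Peña, Vera and Zuluaga [8, Corollaries 1 and 3] expressed sharp Hoffman constants as reciprocals of minima over the unit vectors of a cone, and our constants have the same form. Our contribution is to apply the separation directly to $K$, with no reduction to a cone.

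The main proof is complete at the end of Theorem 3.1. The rest of the paper gives consequences, including an answer to the question in [4, Example 3.1] on whether the constant is the least possible.

## 2 Preliminaries

The space $\mathbb R^m$ carries an arbitrary norm. Starred vectors are functionals and are measured in the dual norm. We write $A^*:\mathbb R^m\to X^*$ for the adjoint of $A$, so that $\|A^*y^*\|=\sup_{u\in\mathbb B}\langle y^*,Au\rangle$, where $\mathbb B$ is the closed unit ball of $X$. The distance to the empty set is $+\infty$.

For $D\subset\mathbb R^m$, the closure is $\overline D$, the orthogonal complement for the standard inner product is $D^\perp$, and $D^-:=\{y^*:\langle y^*,d\rangle\le0\ \text{for all } d\in D\}$. The support function and the barrier cone of $K$ are

$$\sigma_K(y^*):=\sup_{k\in K}\langle y^*,k\rangle,\qquad \operatorname{barr}(K):=\{y^*:\sigma_K(y^*)<\infty\}.$$

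The only result we quote is the basic separation theorem. The following form is [10, Theorem 11.3] applied to $C$ and $\{0\}$ in the Euclidean space $V$.

**Lemma 2.1** *If $C$ is a nonempty convex subset of a linear subspace $V\subset\mathbb R^m$ and $0\notin C$, then some nonzero $y^*\in V$ satisfies $\langle y^*,c\rangle\ge0$ for all $c\in C$.*

## 3 Error bound for convex inclusions

For closed $K$, the next statement is Theorem 3.2 of [4].

**Theorem 3.1** *Let $A$ be a continuous linear mapping from a normed space $X$ to $\mathbb R^m$, and let $K\subset\mathbb R^m$ be nonempty and convex. Assume that*

$$\ker(A^*)\cap\overline{\operatorname{barr}(K)}=\ker(A^*)\cap(K-K)^\perp=:L. \tag{3}$$

*Put $Q:=\overline{\operatorname{barr}(K)}\cap L^\perp$. Then*

$$\gamma:=\sup\{\|y^*\|:y^*\in Q,\ \|A^*y^*\|\le1\}$$

*is finite, and (2) holds with $\tau=\gamma$.*

*Proof* By (3), the closed cone $Q$ meets $\ker(A^*)$ only in $L\cap L^\perp=\{0\}$. If $Q=\{0\}$, then $\gamma=0$. Otherwise $\|A^*y^*\|$ has a positive minimum on the compact set of unit vectors of $Q$, and $\gamma$ is the reciprocal of that minimum. In both cases $\gamma<\infty$ and

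$$\|y^*\|\le\gamma\|A^*y^*\|\qquad\text{for all }y^*\in Q. \tag{4}$$

Fix $x\in X$ and $b\in A(X)-K$, and put $z:=Ax-b$. We may assume $\operatorname{dist}(x,S_b)>0$. Let $0<t<\operatorname{dist}(x,S_b)$ and consider the convex set

$$C:=z-K+tA(\mathbb B).$$

It does not contain $0$, because $x+t\mathbb B$ does not meet $S_b$. It lies in $L^\perp$, because $C\subset A(X)+(K-K)$ and $L$ is orthogonal to both summands. By Lemma 2.1, some nonzero $y^*\in L^\perp$ is nonnegative on $C$. Taking the infimum over $\mathbb B$ gives

$$t\|A^*y^*\|\le\langle y^*,z-k\rangle\qquad\text{for all }k\in K. \tag{5}$$

In particular $\sigma_K(y^*)\le\langle y^*,z\rangle$, so $y^*\in Q$. Now (4) and (5) yield

$$t\|y^*\|\le\gamma\,t\|A^*y^*\|\le\gamma\|y^*\|\,\|z-k\|\qquad\text{for all }k\in K.$$

Hence $t\le\gamma\operatorname{dist}(z,K)$. Let $t$ increase to $\operatorname{dist}(x,S_b)$. □

*Remark 3.1* The assumption on $b$ served only to give $C\subset L^\perp$, and this inclusion holds for every $b\in L^\perp-K$. For such $b$ the proof shows that $\operatorname{dist}(x,S_b)$ is finite, so $S_b\ne\emptyset$. Thus (3) implies $A(X)-K=L^\perp-K$.

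*Remark 3.2* Two special cases are worth recording.

(a) Theorem 3.1 of [4] assumes $A^{-1}(K)\neq\emptyset$ and $\ker(A^*)\cap\overline{\operatorname{barr}(K)}=\ker(A^*)\cap K^\perp$. Since $K^\perp\subset(K-K)^\perp\subset\operatorname{barr}(K)$, condition (3) then holds with $L=\ker(A^*)\cap K^\perp$. That theorem is therefore the case $b=0$ of ours.

(b) Let $K_\infty:=\{d:d+K\subset K\}$. A functional bounded above on $K$ is nonpositive on $K_\infty$, so

$$\overline{\operatorname{barr}(K)}\subset(K_\infty)^-. \tag{6}$$

Under the Burke–Tseng condition $A(X)+K_\infty=\mathbb R^m$, every element of $\ker(A^*)\cap\overline{\operatorname{barr}(K)}$ is therefore nonpositive on all of $\mathbb R^m$. Hence (3) holds with $L=\{0\}$.

We now turn to the least constant. Define a norm on $L^\perp$ by

$$|y^*|:=\max\{\langle y^*,r\rangle:r\in L^\perp,\ \|r\|\le1\}.$$

It satisfies $|y^*|\le\|y^*\|$, with equality if $\mathbb R^m$ has the Euclidean norm or if $L=\{0\}$.

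**Proposition 3.1** *Under the assumptions of Theorem 3.1, the least $\tau\ge0$ satisfying (2) is*

$$\gamma_0:=\sup\{|y^*|:y^*\in Q,\ \|A^*y^*\|\le1\}.$$

*In particular, $\gamma$ is the least such constant if $\mathbb R^m$ has the Euclidean norm or if $L=\{0\}$.*

*Proof* In (5) we have $z-k\in L^\perp$, so $\langle y^*,z-k\rangle\le|y^*|\,\|z-k\|$. The proof of Theorem 3.1 thus remains valid with $|y^*|$ and $\gamma_0$ in place of $\|y^*\|$ and $\gamma$. Hence $\gamma_0$ satisfies (2).

Conversely, let $\tau$ satisfy (2). Fix $k_0\in K$, $y^*\in\operatorname{barr}(K)$ and $r\in L^\perp$ with $\|r\|\le1$. For $s>0$, the point $b:=-sr-k_0$ belongs to $A(X)-K$ by Remark 3.1, and (2) at $x=0$ gives $\operatorname{dist}(0,S_b)\le\tau s$. Each $u\in S_b$ satisfies $Au+sr+k_0\in K$, whence

$$s\langle y^*,r\rangle\le\sigma_K(y^*)-\langle y^*,k_0\rangle+\|A^*y^*\|\,\|u\|.$$

Take the infimum over $u\in S_b$, divide by $s$ and let $s\to\infty$. This gives $\langle y^*,r\rangle\le\tau\|A^*y^*\|$, which extends by continuity to $y^*\in\overline{\operatorname{barr}(K)}$. Maximizing over $r$ shows that $|y^*|\le\tau\|A^*y^*\|$ on $Q$, so $\gamma_0\le\tau$. □

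For other norms $\gamma$ can exceed $\gamma_0$.

*Example 3.1* Take $X=\mathbb R$, $Ax=(x,2x)$ and $K=\{0\}$, and give $\mathbb R^2$ the maximum norm. Then (3) holds, and $Q=L^\perp$ is the line spanned by $(1,2)$. For $y^*=(1,2)$ we have $A^*y^*=5$, $\|y^*\|=3$ and $|y^*|=5/2$. Thus $\gamma_0=1/2<3/5=\gamma$.

## 4 Applications to convex multifunctions

Error bounds for convex multifunctions were studied by Li and Singer [7] and Zălinescu [13]. Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed convex graph $\operatorname{Gr}(\Gamma)$, and let $\Gamma_\infty$ be the multifunction with graph $\operatorname{Gr}(\Gamma)_\infty$. The reduction below is that of [4, Theorem 4.1]. Applying it to Theorem 3.1 gives one constant for the whole domain.

**Theorem 4.1** *If $(\operatorname{dom}(\Gamma_\infty))^-=(\operatorname{dom}(\Gamma)-x_0)^\perp$ for some $x_0\in\operatorname{dom}(\Gamma)$, then there is $\tau>0$ such that*

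$$\operatorname{dist}(y,\Gamma(x))\le\tau\operatorname{dist}(x,\Gamma^{-1}(y))\qquad\text{for all }x\in\operatorname{dom}(\Gamma),\ y\in\mathbb R^m.$$

*Proof* Give $\mathbb R^n\times\mathbb R^m$ the sum norm, and put $K:=\operatorname{Gr}(\Gamma)$ and $Ay:=(0,y)$. Then $\ker(A^*)=\mathbb R^n\times\{0\}$. If $(x^*,0)\in\overline{\operatorname{barr}(K)}$, then (6) gives $x^*\in(\operatorname{dom}(\Gamma_\infty))^-$. By hypothesis $x^*$ is constant on $\operatorname{dom}(\Gamma)$, so $(x^*,0)\in(K-K)^\perp$. This proves one inclusion in (3), and the other always holds.

For $x\in\operatorname{dom}(\Gamma)$ and $b:=(-x,0)$ we have $S_b=\Gamma(x)\ne\emptyset$. For any $\tau>\gamma$, Theorem 3.1 gives

$$\operatorname{dist}(y,\Gamma(x))\le\tau\operatorname{dist}((x,y),\operatorname{Gr}(\Gamma))\le\tau\operatorname{dist}(x,\Gamma^{-1}(y)).\qquad\square$$
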